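\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Wcal}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ev}{ev}

\title{\LARGE\bf Generic Minimal Realization on a Connectivity Pattern:\\
A Rank Test, Universality, and Exact Complexity}
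\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A connectivity pattern (support) with $n$ states is generically realizing if nearly every controller of McMillan degree $n$ has a realization on it.
For complex weights, we decide this property in randomized polynomial time by one rank computation.
When there is one input or one output, this replaces the Gr\"obner basis criterion of Du and Li.
Our main result is a universality theorem.
Up to a change of coordinates, free coordinates and an explicit hypersurface, the image of any homogeneous quadratic map with integer coefficients is the realizable set of a single-input single-output support of polynomial size.
We deduce that the complex problem is equivalent to testing whether a symbolic determinant is nonzero.
For real weights, the known alternative between nearly all and very few controllers fails, and the problem is $\forall\exists\R$-complete.
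For the smaller modal family that Du and Li use with several inputs and outputs, the problem is $\exists\C$-complete, already with two of each.
Finally, realizability of one given controller is $\exists\C$- or $\exists\R$-complete, according to the field, even on supports that realize nearly all controllers.
\end{abstract}

\section{Introduction}

A wiring diagram limits what a circuit can compute.
When a linear controller serves as a model of a neural circuit, the diagram prescribes zeros in the state-space matrices, and one wants to know which transfer functions remain available.
Structured realization has been studied for patterns inherited from a networked plant \cite{lessard}.
Du and Li \cite{du0,du} raised the question for arbitrary patterns.
They proved that, with complex weights, a pattern realizes either nearly all controllers of a given modal form or only controllers in a proper variety.
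They also gave a criterion that separates the two cases \cite[Theorem~3 and Corollary~3]{du}.
For $n$ states it uses up to $n!$ symbolic Gr\"obner bases in $n(n-1)$ unknowns, and one such basis for single-input single-output (SISO) systems.
They leave scalability to future work.
Their criterion does not cover real weights, which the applications require.

Several neighboring problems are better understood.
Glover and Willems \cite{glover} test local identifiability by differentiating the similarity action, and Baaijens and Draisma \cite{baaijens} obtain a randomized rank test for compartment models in the same way.
Our rank test uses this classical differential, asking for surjectivity instead of injectivity.
On the side of lower bounds, matrix factorization with fixed supports is NP-hard \cite{le}, and density problems for general semialgebraic sets are studied in \cite{burgisser,schaefer}.
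The closest work is by Liu \cite{liu}, who proves that minimal \emph{positive} realization is $\exists\R$-complete.
Three devices used below appear in that proof: the expansion of a Hessenberg determinant over disjoint intervals, the product of two polynomials with prescribed sum written as a difference of squares, and exponents with distinct sums.

A reduction such as Liu's stores an instance in the coefficients of a specially chosen transfer function.
This is not possible when the question concerns nearly all controllers, because any particular choice may be exceptional.
The instance must be stored in the support alone, and it must survive when every coefficient of the controller is perturbed.
We give a construction with this property.

\textit{Contributions:} Throughout, the number of states equals the McMillan degree of the controller.
\begin{enumerate}
\item For any numbers of inputs and outputs, we decide generic realization over $\C$ in randomized polynomial time. The same computation gives the codimension of the realizable set whenever that set is nonempty (Theorem~\ref{thm:rank}).
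\item We show that realizable sets of SISO supports reproduce the images of all integer homogeneous quadratic maps, over both $\R$ and $\C$ (Theorem~\ref{thm:univ}).
\item We determine the complexity of generic realization, already for SISO supports. Over $\C$ it is equivalent to Edmonds' problem (Theorem~\ref{thm:edmonds}). Over $\R$ it is $\forall\exists\R$-complete (Theorem~\ref{thm:real}).
\item Our notion over $\C$ agrees with that of \cite{du} when there is one input or one output. Otherwise the modal family of \cite{du} is a thin set of controllers, and we show that their problem is $\exists\C$-complete for two inputs and two outputs (Theorem~\ref{thm:modal}).
\item We show that the two feasibility problems of \cite{du} are $\exists\C$- and $\exists\R$-complete, even on generically realizing SISO supports (Corollary~\ref{cor:feas}).
\end{enumerate}

Section~\ref{sec:setup} states the problems and Section~\ref{sec:rank} gives the rank test.
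Section~\ref{sec:univ} proves the universality theorem, and Section~\ref{sec:complexity} derives its consequences.
Section~\ref{sec:examples} revisits examples from \cite{du}, and Section~\ref{sec:conclusions} concludes.

\textbf{Notation:} $\Bbbk$ is $\R$ or $\C$.
Calligraphic letters $\Acal,\Bcal,\ldots$ denote zero patterns, and $\K$ denotes a transfer function matrix.
The words dense and interior refer to the Euclidean topology.
A \emph{quadratic map} is a map whose components are homogeneous quadratic polynomials with integer coefficients, written in binary.

\section{Problem setup}\label{sec:setup}

Let $V_\Bbbk$ be the space of triples $\Sigma=(A,B,C)$ with $A\in\Bbbk^{n\times n}$, $B\in\Bbbk^{n\times m}$ and $C\in\Bbbk^{q\times n}$.
The triple realizes the controller $\K=C(sI-A)^{-1}B$.
We omit the feedthrough term, which is the same in every realization.
The \emph{order} of $\K$ is its McMillan degree.
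Minimal triples form a nonempty Zariski-open set.
Two of them realize the same controller exactly when they are related by
\[
T\cdot\Sigma=(TAT^{-1},TB,CT^{-1})
\]
for some $T\in GL_n(\Bbbk)$ \cite{kailath}.

\begin{definition}
A \textbf{support} $\Scal=(\Acal,\Bcal,\Ccal)$ is a triple of $0/1$ matrices of the sizes of $A,B,C$.
It has $|\Scal|$ ones and $\nu$ zeros.
The subspace $V_\Bbbk(\Scal)$ consists of the triples that vanish at the zeros of $\Scal$.
A controller is \textbf{realizable} on $\Scal$ over $\Bbbk$ if some triple in $V_\Bbbk(\Scal)$ realizes it.
\end{definition}

A subset of $\Bbbk^k$ is \textbf{generic} if it contains $\{f\neq0\}$ for some nonzero polynomial $f$.

\begin{definition}
The \textbf{realizable set} $\Rcal_\Bbbk(\Scal)$ is the set of minimal triples in $V_\Bbbk$ whose controllers are realizable on $\Scal$ over $\Bbbk$.
Equivalently, it is the set of minimal triples in $GL_n(\Bbbk)\cdot V_\Bbbk(\Scal)$.
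If it is generic, $\Scal$ is \textbf{generically realizing over $\Bbbk$}.
\end{definition}

Du and Li parameterize controllers by poles and residues:
\begin{equation}\label{eq:modal}
\K(a)=\sum_{i=1}^r\frac{\Phi_i}{s-p_i},\qquad a=(p_i,\Phi_i)_{i=1}^r,
\end{equation}
with $p_i\in\C$ and $\Phi_i\in\C^{q\times m}$.
For generic $a$ the order is $r\min(m,q)$.
We give their property a separate name.

\begin{definition}
A support with $n=r\min(m,q)$ states is \textbf{modally realizing} if $\K(a)$ is realizable on it over $\C$ for a generic set of $a$.
\end{definition}

We consider three decision problems.

\begin{problem}\label{pb:generic}
Given $\Scal$, decide whether it is generically realizing over $\Bbbk$.
\end{problem}

\begin{problem}\label{pb:modal}
Given $\Scal$ with $n=r\min(m,q)$, decide whether it is modally realizing.
\end{problem}

\begin{problem}\label{pb:feas}
Given $\Scal$ and a rational minimal triple of the same size, decide whether the triple lies in $\Rcal_\Bbbk(\Scal)$.
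\end{problem}

All reductions are deterministic polynomial-time many-one reductions.
The class $\exists\Bbbk$ consists of the problems that reduce to solvability over $\Bbbk$ of a system of integer polynomial equations.
Equations of degree at most two suffice, and the class contains NP.
The class $\forall\exists\R$ consists of the problems that reduce to the truth of $\forall\exists$ sentences over the ordered field $\R$ \cite{schaefer}.
It contains $\exists\R$ and the level $\Pi_2^p$ of the polynomial hierarchy.

We call a set \emph{definable} if it is constructible (for $\Bbbk=\C$) or semialgebraic (for $\Bbbk=\R$), and we use the following standard facts \cite{bpr,harris}.
Definable sets are closed under Boolean operations and under images and preimages by rational maps.
A definable set with empty interior lies in a proper variety.
Over $\C$, a definable set with nonempty interior is generic.
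The image of a rational map on a nonempty Zariski-open subset of $\Bbbk^k$ has dimension equal to the largest rank of its Jacobian.

\begin{lemma}\label{lem:generic}
A definable set $Z$ is generic if and only if it is dense.
If $\phi$ is a rational map between affine spaces with dense image, then $Z$ is generic if and only if $\phi^{-1}(Z)$ is.
\end{lemma}

\begin{proof}
Generic sets are dense.
If $Z$ is dense, its complement has empty interior and so lies in a proper variety.
If $Z\supseteq\{f\ne0\}$ with $f\neq 0$, then $f\circ\phi$ is not identically zero, so $\phi^{-1}(Z)$ is generic.
If $Z$ misses an open ball, then $\phi^{-1}(Z)$ misses the preimage of that ball, which is open and nonempty.
\end{proof}

\begin{lemma}\label{lem:agree}
If $\min(m,q)=1$, then $\Scal$ is modally realizing if and only if it is generically realizing over $\C$.
\end{lemma}

\begin{proof}
By transposition, assume $q=1$.
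Realize $\K(a)$ by the triple $\Sigma(a)$ in which $A=\operatorname{diag}(p_i)$, the rows of $B$ are the $\Phi_i$, and $C=(1,\dots,1)$.
It is minimal for generic $a$.
The image of $(T,a)\mapsto T\cdot\Sigma(a)$ contains every observable triple with distinct eigenvalues, so it is dense.
Apply Lemma~\ref{lem:generic} to this map and $Z=\Rcal_\C(\Scal)$.
\end{proof}

\section{A rank test for generically realizing supports}\label{sec:rank}

For $\Sigma\in V_\C(\Scal)$, let $L(\Sigma)$ be the $\nu\times n^2$ matrix of the linear map that sends $Z\in\C^{n\times n}$ to the entries of
\[
(ZA-AZ,\ ZB,\ -CZ)
\]
at the zeros of $\Scal$.
Define the \textbf{defect}
\[
\delta(\Scal)=\nu-\max_{\Sigma\in V_\C(\Scal)}\rank L(\Sigma).
\]

\begin{theorem}\label{thm:rank}
Let $\Scal$ be any support.
\begin{enumerate}
\item Over either field, $\Rcal_\Bbbk(\Scal)$ is empty or has codimension exactly $\delta(\Scal)$ in $V_\Bbbk$.
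\item $\Scal$ is generically realizing over $\C$ if and only if $\delta(\Scal)=0$, and if and only if $\Rcal_\R(\Scal)$ has nonempty interior.
\item Algorithm~\ref{alg:rank} runs in polynomial time. Its output is never below $\delta(\Scal)$ and equals $\delta(\Scal)$ with probability at least $1/2$. Hence Problem~\ref{pb:generic} over $\C$ is in RP.
\end{enumerate}
\end{theorem}

\begin{algorithm}[h]
\caption{Computing the defect of a support}\label{alg:rank}
\textbf{Input:} $\Scal$\\
\textbf{Output:} An upper bound on $\delta(\Scal)$
\begin{algorithmic}[1]
\State Draw the free entries of $\Sigma\in V_\C(\Scal)$ independently and uniformly from $\{1,\dots,2n^2\}$.
\State \Return $\nu-\rank L(\Sigma)$
\end{algorithmic}
\end{algorithm}

\begin{proof}
Consider $\Psi(T,\Sigma)=T\cdot\Sigma$ on $GL_n(\Bbbk)\times V_\Bbbk(\Scal)$.
By equivariance, its differential has the same rank at $(T,\Sigma)$ as at $(I,\Sigma)$.
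At the latter point it is
\[
(Z,\Sigma')\mapsto(ZA-AZ,ZB,-CZ)+\Sigma',
\]
which has rank $|\Scal|+\rank L(\Sigma)$.
The largest rank is attained at an integer point, so the image of $\Psi$ has codimension $\delta(\Scal)$ over both fields.
If $V_\Bbbk(\Scal)$ contains a minimal triple, then $\Rcal_\Bbbk(\Scal)$ is the image of a nonempty Zariski-open part of the domain and has the same codimension.
Otherwise it is empty.
This proves 1).

If $\delta(\Scal)=0$, the image of $\Psi$ has nonempty interior, and so does its intersection with the dense open set of minimal triples.
Over $\C$ this intersection is therefore generic.
If $\delta(\Scal)>0$, the image has empty interior.
This proves 2).

The entries of $L(\Sigma)$ are linear in $\Sigma$, so its minors have degree at most $n^2$.
By the Schwartz--Zippel lemma \cite{schwartz}, a nonzero minor vanishes at the sampled point with probability at most $1/2$.
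The rank of an integer matrix is computable in polynomial time \cite{edmonds}.
This proves 3).
\end{proof}

\textbf{Remark:} Diagonal matrices $Z$ lie in the kernel of $L(\Sigma)$.
Hence $\delta(\Scal)\ge n(m+q+1)-|\Scal|$, and a generically realizing support needs at least $n(m+q+1)$ connections.
Over $\C$ this number is attained by diagonal $\Acal$ with full $\Bcal$ and $\Ccal$.

\section{Images of quadratic maps as realizable sets}\label{sec:univ}

We identify a monic polynomial $s^r+c_1s^{r-1}+\dots+c_r$ with the vector $c\in\Bbbk^r$, and we write $c(z)=1+\sum_kc_kz^k$.
The following is our main result.

\begin{theorem}\label{thm:univ}
From a quadratic map $F:\Bbbk^d\to\Bbbk^\ell$ one can compute, in polynomial time and independently of $\Bbbk$,
\begin{itemize}
\item a SISO support $\Scal$ with $n$ states,
\item a set $J\subseteq\{1,\dots,n\}$, which defines
\[
U=\{c\in\Bbbk^n\mid c_j\ne0\text{ for all }j\in J\},
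\]
\item a Laurent polynomial map $\pi:U\to\Bbbk^\ell$ and an affine map $\iota:\Bbbk^\ell\to U$, both over $\Q$, with $\pi\circ\iota=\mathrm{id}$,
\end{itemize}
with the following properties.
\begin{enumerate}
\item A controller over $\Bbbk$ of order $n$ with denominator $c\in U$ is realizable on $\Scal$ over $\Bbbk$ if and only if $\pi(c)\in F(\Bbbk^d)$.
\item $\pi$ is an automorphism of $U$ followed by a surjective linear map.
\item $\Scal$ is generically realizing over $\Bbbk$ if and only if $F(\Bbbk^d)$ is dense in $\Bbbk^\ell$.
\end{enumerate}
\end{theorem}

The proof has two parts.
We first build supports on which realization amounts to prescribing some coefficients of a product of two sparse polynomials.
We then encode $F$ in those coefficients.

\subsection{Chain supports}

We allow $m=q\ge1$ here, since the case $m=2$ is needed in Section~\ref{sec:modal}.
Fix $h\ge1$, and put $r=2h$ and $n=mr$.
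Choose $m\times m$ patterns $\Xcal_k,\Ycal_k$ for $1\le k\le h$ and $\Wcal_k$ for $2\le k\le 2h$.

\begin{definition}
The \textbf{chain support} of these patterns is given in $m\times m$ blocks.
The pattern $\Ccal$ is full, $\Bcal_1=I$, $\Acal_{j+1,j}=I$ for $1\le j<r$, and
\begin{gather*}
\Acal_{h-k+1,\,h}=\Xcal_k,\qquad \Acal_{h+1,\,h+k}=\Ycal_k,\\
\Acal_{h+1-\lfloor k/2\rfloor,\ h+\lceil k/2\rceil}=\Wcal_k.
\end{gather*}
All other blocks of $\Acal$ and $\Bcal$ are zero.
\end{definition}

Associate the block $(i,j)$, $i\le j$, with the integer interval $[i,j]$.
The subscript $k$ is then the length of the interval.
The $\Xcal$-intervals end at $h$, the $\Ycal$-intervals start at $h+1$, and the $\Wcal$-intervals contain both points.

\begin{lemma}\label{lem:chain}
Let $\K$ be an $m\times m$ controller over $\Bbbk$ of order $mr$.
Suppose that $\chi\K$ is a polynomial matrix, where $\chi$ is monic of degree $r$ with coefficient vector $c\in\Bbbk^r$.
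Then $\K$ is realizable on the chain support over $\Bbbk$ if and only if
\begin{equation}\label{eq:product}
X(z)Y(z)+W(z)=c(z)I
\end{equation}
for some $X=I+\sum X_kz^k$, $Y=I+\sum Y_kz^k$ and $W=\sum W_kz^k$ whose coefficients are matrices over $\Bbbk$ satisfying $\Xcal_k$, $\Ycal_k$ and $\Wcal_k$.
\end{lemma}

\begin{proof}
For a pair $(A,B)$ on the support, the matrix $\Gamma=[B,AB,\dots,A^{r-1}B]$ is block upper triangular.
Its diagonal blocks are the diagonal matrices $\Delta_j=A_{j,j-1}\cdots A_{21}B_1$.
Call the pair \emph{normalized} if $B_1$ and all $A_{j+1,j}$ equal $I$.
For a normalized pair, let $X_k,Y_k,W_k$ be the negatives of the corresponding blocks of $A$.
We claim that $\chi(A)=0$ is then equivalent to \eqref{eq:product}.

Let $E_1=B,E_2,\dots,E_r$ be the block columns of the identity, and let $E_{r+1}=0$.
Then $AE_j=E_{j+1}+\sum_{i\le j}E_iA_{ij}$.
Define monic matrix polynomials by $P_0=I$ and
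\[
P_j(s)=sP_{j-1}(s)-\sum_{i\le j}P_{i-1}(s)A_{ij}.
\]
Put $\ev(\sum_ks^kM_k)=\sum_kA^kBM_k$.
Induction gives $\ev(P_j)=E_{j+1}$, so $\chi(A)B=\ev(\chi I-P_r)$.
Since $\Gamma$ is invertible, $\ev$ is injective on polynomials of degree below $r$, and $\chi(A)B=0$ implies $\chi(A)=0$.
Thus $\chi(A)=0$ if and only if $P_r=\chi I$.

Unrolling the recursion expresses $z^rP_r(1/z)$ as a sum over families of pairwise disjoint intervals.
Each family contributes the product of the factors $-A_{ij}z^{j-i+1}$, taken from left to right.
On a chain support, a family with more than one member consists of one $\Xcal$-interval followed by one $\Ycal$-interval.
The sum is therefore $XY+W$, which proves the claim.

Now suppose that $(A,B,C)$ realizes $\K$ on the support.
This triple is minimal.
As $\chi\K$ is polynomial, $CA^k\chi(A)B=0$ for all $k\ge0$, and minimality gives $\chi(A)=0$.
Controllability then forces $\Gamma$, and hence each $\Delta_j$, to be invertible.
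The diagonal similarity with $T^{-1}=\operatorname{diag}(\Delta_1,\dots,\Delta_r)$ preserves the support and normalizes the pair.
The claim gives \eqref{eq:product}.

Conversely, a solution of \eqref{eq:product} gives a normalized pair with $\chi(A)=0$.
Choose $C$ so that $C\Gamma$ lists the first $r$ Markov parameters of $\K$.
The Markov parameters of $\K$ and the matrices $CA^kB$ both obey the recurrence with characteristic polynomial $\chi$, so they agree for all $k$.
\end{proof}

\subsection{Encoding a quadratic map in a product}

A \emph{term} is an expression $u_i^2$ or $2u_iu_j$ with $i<j$.
The terms are the coefficients of $u(w)^2$, where $u(w)=\sum_iu_iw_i$ and the $w_i$ are formal variables.
A quadratic map is \emph{short} if each component is a sum of at most three terms, with repetition allowed.

\begin{lemma}\label{lem:short}
From a quadratic map $F(u)$ one can compute in polynomial time a short map $F'(u,v)$ and an integer matrix $M$ with the following property.
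For all $u,e,\gamma$ over $\Bbbk$, the equation $F'(u,v)=(e,\gamma)$ has a solution $v$ over $\Bbbk$ if and only if $2F(u)=\gamma-Me$.
\end{lemma}

\begin{proof}
The components of $2F$ are integer combinations of terms.
Using repeated doubling, compute them by polynomially many steps $g_k=-\sigma_k$, where $\sigma_k$ is a sum of at most two terms or earlier values.
Arrange that every output is one of the $g_k$.

Now replace each $g_k$, wherever it occurs, by a term $2v_kv_k'$ in two new variables.
This term can take any value in $\Bbbk$.
Let the components of $F'$ be the sums $g_k+\sigma_k$, followed by the outputs.
Given $u$, the equations $g_k+\sigma_k=e_k$ determine the values $g_k$ one after another.
By linearity, the resulting output vector is $2F(u)+Me$ for a fixed integer matrix $M$.
\end{proof}

The next lemma gathers the terms of each component by linear relations alone.
For a set $H$ of monomials, $[f]_H\in\Bbbk^H$ denotes the vector of coefficients of $f$ on $H$.

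\begin{lemma}\label{lem:wire}
From a short map $F:\Bbbk^d\to\Bbbk^\ell$ one can compute in polynomial time variables $w_1,\dots,w_N$ with $N\ge d$, sets $G$ and $H$ of monomials of degrees at most $2$ and $3$ respectively, and a surjective linear map $\Lambda:\Bbbk^H\to\Bbbk^\ell$ with integer coefficients, such that
\begin{gather}
\ker\Lambda=\Big\{\big[\big(1+\textstyle\sum_{j\le N}w_j\big)g\big]_H\ \Big|\ g\in\operatorname{span}G\Big\},\label{eq:ker}\\
\Lambda\,[u(w)^2]_H=-F(u).\label{eq:val}
\end{gather}
\end{lemma}

\begin{proof}
Put every $w_iw_j$ with $i\le j\le d$ into both $G$ and $H$.
For each component $F_k$, introduce three new variables and put their product $O_k$ into $H$.
Assign distinct pairs of these three variables to the summands of $F_k$.

Consider a summand with pair $\{o,o'\}$ that is the coefficient of $w_iw_j$ in $u(w)^2$.
Introduce a new variable $v$ for this summand alone.
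Add to $G$ the four monomials on the left below, and add to $H$ those on the right.
\[
\begin{array}{c|cc}
G&\multicolumn{2}{c}{H}\\ \hline
w_iv& w_iw_jv& w_iv\\
v& w_iv& ov\\
ov& ov& oo'v\\
oo'& oo'v& O_k
\end{array}
\]
List all the new variables as $w_{d+1},\dots,w_N$.

For $g\in G$, the vector $[(1+\sum w_j)g]_H$ is the indicator of the \emph{neighbors} of $g$.
These are the members of $H$ equal to $g$ or to $g$ times a variable.
Each row of the table lists all neighbors of its left entry, because $v$ and the pair $\{o,o'\}$ belong to one summand only.
The neighbors of $w_iw_j\in G$ are $w_iw_j$ itself and the monomials $w_iw_jv$ of the summands attached to it.

A linear functional on $\Bbbk^H$ assigns a weight to each monomial.
It annihilates the right side of \eqref{eq:ker} exactly when the weights sum to zero over the neighbors of each $g\in G$.
If $O_k$ has weight $\omega_k$, the table forces the weights $-\omega_k,\omega_k,-\omega_k,\omega_k$ on $oo'v,ov,w_iv,w_iw_jv$.
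The weight of $w_iw_j$ must then be $-\sum_kn_{ijk}\omega_k$, where $n_{ijk}$ counts the summands of $F_k$ attached to $w_iw_j$.
There are no other conditions.

The annihilator therefore has a basis $\Lambda_1,\dots,\Lambda_\ell$, where $\Lambda_k$ has $\omega_k=1$ and all other $\omega_{k'}=0$.
The map $\Lambda=(\Lambda_k)_k$ is surjective and satisfies \eqref{eq:ker}.
The weights of the $w_iw_j$ give \eqref{eq:val}.
\end{proof}

Let $\zeta$ be one more formal variable.
Consider the polynomials
\begin{equation}\label{eq:XY}
\begin{aligned}
X&=1+\sum_{j\le N}t_jw_j+\zeta\sum_{i\le d}x_iw_i,\\
Y&=1+\zeta\sum_{i\le d}y_iw_i+\zeta^2g,
\end{aligned}
\end{equation}
with unknowns $t_j,x_i,y_i\in\Bbbk$ and $g\in\operatorname{span}G$.
We prescribe the coefficients of $XY$ on
\[
\Omega=\{w_j\}_{j\le N}\ \cup\ \{\zeta w_i\}_{i\le d}\ \cup\ \zeta^2H,
\]
and call the three groups of prescribed values $\tau$, $\sigma$ and $\eta$.
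When all $\tau_j\ne0$, put $\hat\sigma=\sum_i(\sigma_i/\tau_i)w_i$ and $\hat\eta_\mu=\eta_\mu/\mu(\tau)$ for $\mu\in H$, and define
\[
\pi_0(\tau,\sigma,\eta)=\Lambda\big(\hat\eta-\tfrac14[\hat\sigma^2]_H\big).
\]

\begin{lemma}\label{lem:coeff}
Let $F$ be short, let all $\tau_j\neq0$, and let $u\in\Bbbk^d$.
The values $(\tau,\sigma,\eta)$ are attained by some $X,Y$ with $x_i=\sigma_i/2+\tau_iu_i$ for all $i$ if and only if $F(u)=\pi_0(\tau,\sigma,\eta)$.
\end{lemma}

\begin{proof}
Comparing the parts of degree $0$, $1$ and $2$ in $\zeta$, the conditions are $t_j=\tau_j$, $x_i+y_i=\sigma_i$ and
\[
\big[x(w)y(w)+\big(1+\textstyle\sum_j\tau_jw_j\big)g\big]_H=\eta.
\]
Substitute $w_j/\tau_j$ for $w_j$.
This preserves $\operatorname{span}G$, and it turns $x(w)$ and $y(w)$ into $\hat\sigma/2+u(w)$ and $\hat\sigma/2-u(w)$.
By \eqref{eq:ker}, a suitable $g$ exists if and only if
\[
\hat\eta-\tfrac14[\hat\sigma^2]_H+[u(w)^2]_H\in\ker\Lambda.
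\]
Now apply \eqref{eq:val}.
\end{proof}

\subsection{Assembling the support}\label{sec:assemble}

We pass to a single variable by substituting $w_j=z^{\lambda_j}$ and $\zeta=z^{\lambda_{N+1}}$.
The positive integers $\lambda_j$ are chosen so that $\lambda_1=1$ and distinct monomials of degree at most $6$ become distinct powers of $z$.

They can be chosen greedily.
At each stage there are at most $(N+1)^6$ sums of at most six earlier exponents.
A new exponent $\lambda$ creates a collision only if $k\lambda$ is a difference of two such sums for some $1\le k\le6$.
Hence we may take all $\lambda_j\le6(N+1)^{12}+1$.

Every monomial of $X$, $Y$, $XY$ and $\Omega$ has degree at most $6$, so Lemma~\ref{lem:coeff} remains valid after the substitution.
From now on we regard $\Omega$ as a set of exponents of $z$, and we put
\[
J=\{\lambda_1,\dots,\lambda_N\},\qquad h=6\max_j\lambda_j.
\]

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
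Apply the construction to the short map $F'$ of Lemma~\ref{lem:short}.
Let $\Scal$ be the chain support with $m=1$ and $n=2h$ in which $\Xcal_k=1$ exactly when $z^k$ occurs in $X$, $\Ycal_k=1$ exactly when $z^k$ occurs in $Y$, and $\Wcal_k=1$ exactly when $k\notin\Omega$.

Since $1\in\Omega$, equation \eqref{eq:product} is solvable exactly when $XY$ can be made to agree with $c(z)$ on $\Omega$.
For $c\in U$, read $(\tau,\sigma,\eta)$ from these coordinates of $c$.
By Lemmas~\ref{lem:chain} and~\ref{lem:coeff}, the controller is realizable if and only if $(e,\gamma)=\pi_0(\tau,\sigma,\eta)$ lies in the image of $F'$.
By Lemma~\ref{lem:short}, this holds if and only if
\[
\pi(c):=\tfrac12(\gamma-Me)\in F(\Bbbk^d).
\]
This proves 1).

To define $\iota(b)$, set all $\tau_j=1$, give the coordinates $\eta_{O_k}$ the values $(e,\gamma)=(0,2b)$, and set the remaining coordinates to zero.
Then $\pi(\iota(b))=b$.
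All of these objects are computed in polynomial time.

Replacing $\eta$ by $\hat\eta-\frac14[\hat\sigma^2]_H$, with the other coordinates fixed, is an automorphism of $U$.
This gives 2).

For 3), let $\phi(A,B,C)$ be $\pi$ applied to the characteristic polynomial of $A$.
This rational map is surjective.
By 1), the sets $\phi^{-1}(F(\Bbbk^d))$ and $\Rcal_\Bbbk(\Scal)$ agree on the generic set of minimal triples with $c\in U$.
Lemma~\ref{lem:generic} completes the proof.
\end{proof}

\section{Complexity of the realization problems}\label{sec:complexity}

\subsection{Generic realization with complex weights}

Edmonds' problem \cite{edmonds} asks whether a square matrix $M(x)$ of integer linear forms in $x_1,\dots,x_k$ has a determinant that is not identically zero.
A deterministic polynomial-time algorithm for it would imply circuit lower bounds \cite{kabanets}.
Removing the randomness from Theorem~\ref{thm:rank} is the same task.

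\begin{theorem}\label{thm:edmonds}
Over $\C$, Problem~\ref{pb:generic} is polynomial-time equivalent to Edmonds' problem.
So is its restriction to SISO supports.
\end{theorem}

\begin{proof}
If $\nu>n^2$, the answer to Problem~\ref{pb:generic} is negative.
Otherwise, append $n^2-\nu$ rows of new variables to the symbolic matrix $L(\Sigma)$.
The determinant is nonzero exactly when $\delta(\Scal)=0$.

Conversely, given $M$, let $F(t,x,y)=(t^2,tx,M(x)y)$.
Its Jacobian is block triangular with determinant $2t^{k+1}\det M(x)$.
So its complex image is dense exactly when $\det M\not\equiv0$.
Apply Theorem~\ref{thm:univ}.
\end{proof}

\subsection{Generic realization with real weights}

Over $\R$ there are three possibilities.
The realizable set may lie in a proper variety, it may be generic, or both it and its complement may have nonempty interior.
Theorem~\ref{thm:rank} recognizes the first case.
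Separating the other two is much harder.

\begin{theorem}\label{thm:real}
Over $\R$, Problem~\ref{pb:generic} is $\forall\exists\R$-complete.
Hardness holds for SISO supports that are generically realizing over $\C$.
\end{theorem}

We start from a result of Schaefer and \v{S}tefankovi\v{c}.

\begin{proposition}[{\cite[Corollary~1.3]{schaefer}}]\label{prop:ss}
It is $\forall\exists\R$-complete to decide sentences
\begin{equation}\label{eq:sentence}
\forall a\in[0,1]^k\ \exists b\in[0,1]^l:\ f(a,b)\ge0,
\end{equation}
where $f$ is an integer polynomial of degree at most $4$.\footnote{The cited corollary concerns closed cubes and negation-free combinations of non-strict inequalities. To reach this form, name each arithmetic subterm by a rescaled bounded variable and each subformula by a $0/1$ variable, add bounded slack variables, and let $-f$ be the sum of squares of the resulting quadratic equations.}
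\end{proposition}

\begin{lemma}\label{lem:dense}
From \eqref{eq:sentence} one can compute in polynomial time a quadratic map whose complex image is dense, and whose real image is dense if and only if \eqref{eq:sentence} is true.
\end{lemma}

\begin{proof}
Let $x=(\alpha,\epsilon)\in\R^{k+1}$ and $y=(a,b)\in\R^{k+l}$.
Let $g_1,g_2,\ldots$ list the polynomials
\[
f(a,b)+\epsilon^2,\qquad \epsilon^2-\sum_i\big((1+\alpha_i^2)a_i-1\big)^2,
\]
and $y_i-y_i^2$ for all $i$.
They have two properties.

(T) \emph{If \eqref{eq:sentence} is true and $\epsilon\neq0$, then some $y$ makes all $g_j(x,y)>0$.}
Take $a_i=1/(1+\alpha_i^2)$ and a witness $b$, and move $(a,b)$ slightly into the open cube.

(F) \emph{If \eqref{eq:sentence} is false, there is an $x^*$ for which no $y$ makes all $g_j(x^*,y)\ge0$.}
The continuous function $\max_{b\in[0,1]^l}f(a,b)$ is negative at some $a^*\in(0,1)^k$.
Take $\epsilon=0$ and choose $\alpha$ with $(1+\alpha_i^2)a_i^*=1$.

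Write $g_j=\sum_\mu g_{j\mu}\mu$, where $\mu$ runs over the monomials in $(x,y)$ of degree at most $6$.
Introduce a variable $v_\mu$ for each $\mu$, and write $t$ for the variable of the constant monomial.
For each $\mu$ of degree at least $2$, fix a factorization $\mu=\mu'\mu''$ into nonconstant monomials.
With further variables $\theta,\rho_0,\rho_1,\ldots$, let the components of $F$ be the left sides of
\begin{gather*}
t^2-\rho_0^2=\kappa,\qquad t\theta=\gamma_0,\qquad v_{x_i}\theta=\gamma_i,\\
tv_\mu-v_{\mu'}v_{\mu''}=e_\mu\quad(\deg\mu\ge2),\\
t\sum_\mu g_{j\mu}v_\mu-\rho_j^2=\eta_j.
\end{gather*}

Fix a target $(\kappa,\gamma_0,\gamma,e,\eta)$ with $\gamma_0\ne0$, and put $x=\gamma/\gamma_0$.
Any solution has $t\neq0$.
In terms of $\bar v_\mu=v_\mu/t$, the equations for $\gamma$ and $e$ read
\[
\bar v_{x_i}=x_i,\qquad \bar v_\mu=\bar v_{\mu'}\bar v_{\mu''}+e_\mu/t^2.
\]
They leave $t\neq0$ and $y_i:=\bar v_{y_i}$ free and determine all other $\bar v_\mu$.
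Thus $\sum_\mu g_{j\mu}\bar v_\mu=\tilde g_j(x,y,e/t^2)$ for a polynomial $\tilde g_j$ with $\tilde g_j(x,y,0)=g_j(x,y)$.

Over $\C$ the remaining equations can always be solved for the $\rho_j$, so the complex image is dense.
Over $\R$ the target is attained exactly when some $t\ne0$ and $y$ satisfy
\begin{equation}\label{eq:ineq}
t^2\ge\kappa,\qquad \tilde g_j(x,y,e/t^2)\ge\eta_j/t^2\quad\text{for all }j.
\end{equation}

Suppose that \eqref{eq:sentence} is true.
If the coordinate $\epsilon$ of $x$ is nonzero, choose $y$ by (T) and then take $t$ large.
This satisfies \eqref{eq:ineq}, so the real image is dense.

Suppose that \eqref{eq:sentence} is false and that attained targets converge to $(1,1,x^*,0,0)$.
Their solutions eventually have $t^2\ge1/2$, so $e/t^2$ and $\eta/t^2$ tend to zero.
For $g_j=y_i-y_i^2$, condition \eqref{eq:ineq} reads
\[
y_i-y_i^2\ge(e_{y_i^2}+\eta_j)/t^2.
\]
Hence the vectors $y$ stay bounded.
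A limit point satisfies all $g_j(x^*,y)\ge0$, contradicting (F).
So the real image is not dense.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Hardness follows from Lemma~\ref{lem:dense} and Theorem~\ref{thm:univ}.
For membership, recall that minimal triples form a dense open set.
By Lemma~\ref{lem:generic}, $\Scal$ is therefore generically realizing over $\R$ exactly when $GL_n(\R)\cdot V_\R(\Scal)$ is dense.
This says that for every $\Sigma$ and $\epsilon>0$ there are $T,T'$ and $(A,B,C)\in V_\R(\Scal)$ with $TT'=I$ and
\[
\|(TAT',TB,CT')-\Sigma\|^2<\epsilon.
\]
That is a $\forall\exists$ sentence of polynomial length.
\end{proof}

\subsection{The modal family}\label{sec:modal}

By Lemma~\ref{lem:agree} and Theorem~\ref{thm:rank}, Problem~\ref{pb:modal} is in RP when $\min(m,q)=1$.
In general it reduces to one polynomial system without parameters, and it is as hard as solving such systems.

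\begin{theorem}\label{thm:modal}
Problem~\ref{pb:modal} is $\exists\C$-complete.
Hardness holds for $m=q=2$.
\end{theorem}

\begin{proof}
\emph{Hardness.}
Homogenize a system of equations of degree at most two with a new variable $u_1$.
This gives a quadratic map $F$ such that the system is solvable exactly when $F$ has a zero with $u_1\ne0$.
By Lemma~\ref{lem:short} with $e=0$ and $\gamma=0$, we may assume that $F$ is short.

Take $X,Y,\Omega,J,h$ from Section~\ref{sec:assemble}, and let $k_0$ be the exponent of $\zeta w_1$.
Let $\tilde Y$ have the same monomials as $Y$, but with an unknown constant coefficient $\alpha$.
With two more unknowns $\beta$ and $\theta$, choose the $2\times2$ patterns $\Xcal_k$ and $\Ycal_k$ to be those of the two factors in
\begin{multline*}
\begin{bmatrix}X&0\\ \beta z^2&1+\theta z\end{bmatrix}
\begin{bmatrix}1&z^2\tilde Y\\0&1\end{bmatrix}\\
=\begin{bmatrix}X&z^2X\tilde Y\\ \beta z^2&1+\theta z+\beta z^4\tilde Y\end{bmatrix}.
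\end{multline*}
Let all entries of the $\Wcal_k$ be one, except for zeros at
\begin{itemize}
\item entry $(1,1)$ when $k\in J\cup\{k_0\}$,
\item entry $(1,2)$ when $k-2\in\Omega\setminus J$,
\item entry $(2,2)$ when $k=4$.
\end{itemize}
Then \eqref{eq:product} reduces to
\[
t_j=c_{\lambda_j},\quad x_1=c_{k_0},\quad \theta=c_1,\quad \alpha\beta=c_4,
\]
together with the vanishing of the coefficients of $X\tilde Y$ on $\Omega\setminus J$.

Take $r=2h$ in \eqref{eq:modal}.
For generic $a$, the controller $\K(a)$ has order $2r$ and all coefficients $c_k$ of $\chi=\prod_i(s-p_i)$ are nonzero.
Since $\chi\K(a)$ is polynomial, Lemma~\ref{lem:chain} applies.
The equation $\alpha\beta=c_4$ is solvable for $\beta$ exactly when $\alpha\ne0$, and then we may put $Y=\tilde Y/\alpha$.
By Lemma~\ref{lem:coeff} with $\sigma=0$ and $\eta=0$, the remaining conditions are solvable exactly when $F$ has a zero with $u_1=c_{k_0}/c_1$.
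By homogeneity, this holds exactly when the original system is solvable.
So the chain support is modally realizing if and only if that system is solvable.

\emph{Membership.}
We use an explicit generic point, following Koiran \cite{koiran}.
A triple realizes $\K(a)$ if and only if $CA^kB=\sum_i\Phi_ip_i^k$ for $0\le k<n+r$, because the difference of the two sides obeys a monic recurrence of order $n+r$.
With auxiliary variables, these conditions form a quadratic system of polynomial size.

By effective quantifier elimination \cite{fitchas,koiran}, the set of $a$ for which this system is solvable is a Boolean combination of zero sets of nonzero integer polynomials.
Their degrees and coefficient bit lengths are below $2^{D-1}$, where $D$ is a fixed polynomial in the input size.

None of these polynomials vanishes at the point with coordinates $a_i=2^{2^{iD}}$.
Indeed, the substitution $a_i=\xi^{2^{(i-1)D}}$ keeps their monomials distinct, and $\xi=2^{2^D}$ exceeds Cauchy's bound on the roots.
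Hence this point belongs to the set exactly when the set is generic.
The point is defined by polynomially many squarings, which we append to the system.
\end{proof}

\subsection{Realizing one given controller}

Knowing that a support realizes nearly all controllers places no restriction on which ones it misses along an affine family.

\begin{theorem}\label{thm:slice}
Let $Z\subseteq\Bbbk^k$ be any set definable by polynomials with rational coefficients.
There are a SISO support $\Scal$, generically realizing over both $\R$ and $\C$, and an affine family $\chi_a$ of monic polynomials of degree $n$, such that $1/\chi_a$ is realizable on $\Scal$ over $\Bbbk$ if and only if $a\in Z$.
\end{theorem}

\begin{proof}
With auxiliary variables, write $Z=\{a\mid\exists b:\ f(a,b)=0\}$, where $f$ is a list of integer polynomials of degree at most two.
Let $F_0(t,a,b)=(t^2,\,ta,\,t^2f(a/t,b/t))$, and define
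\[
F=\big(\theta\theta',\ \theta\rho,\ F_0(t,a,b)+\rho v\big),
\]
where $\theta,\theta',\rho$ and the entries of $v$ are new variables.
Every target with nonzero second coordinate is attained, so the image is dense over both fields.

At the target $(1,0,1,a,0)$ we must have $\rho=0$ and $t=\pm1$.
Since $F_0$ is even, we may take $t=1$.
Thus this target is attained exactly when $a\in Z$.
Apply Theorem~\ref{thm:univ} and let $\chi_a$ have coefficient vector $\iota(1,0,1,a,0)$.
The controller $1/\chi_a$ always has order $n$.
\end{proof}

\begin{corollary}\label{cor:feas}
Problem~\ref{pb:feas} is $\exists\Bbbk$-complete.
Hardness holds for SISO supports that are generically realizing over both fields.
\end{corollary}

\begin{proof}
For hardness, use the preceding construction with $k=0$.
It takes polynomial time in the size of $f$, and $1/\chi$ can be presented in companion form.
For membership, ask for $T,T'$ with $TT'=I$ and $(TAT',TB,CT')\in V_\Bbbk(\Scal)$.
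\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The three real cases}

Each of the three real cases occurs among the supports in \cite{du}, whose names we keep.

The support $\Scal_2$ has two states and zeros at $A_{21}$, $B_1$ and $C_2$.
Here $L(\Sigma)$ sends $Z$ to
\[
\big((A_{11}-A_{22})Z_{21},\ B_2Z_{12},\ -C_1Z_{12}\big).
\]
Its largest rank is $2$, so $\delta(\Scal_2)=1$.
The realizable set has codimension one over both fields.

The supports $\Scal_3$ and $\Scal_4$ have
\[
\Acal_3=\begin{bmatrix}1&1&0&1\\1&1&0&0\\0&0&1&1\\0&0&1&1\end{bmatrix},\quad
\Acal_4=\begin{bmatrix}1&0&0&1\\1&1&1&0\\1&0&1&0\\0&0&0&1\end{bmatrix}.
\]
Both have $\Bcal=(1,0,0,1)^\top$, while $\Ccal_3=(1,0,1,0)$ and $\Ccal_4=(1,1,0,0)$.
Both are generically realizing over $\C$ \cite{du}.
However, $\Acal_4$ is triangular in the state order $4,1,3,2$.
Every real realization on $\Scal_4$ has four real poles, so $\Scal_4$ misses an open set of real controllers.

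In contrast, $\Scal_3$ is generically realizing over $\R$.
Take $B_4=1$ and $C=(1,0,0,0)$, and let $\chi_1,\chi_2$ be the characteristic polynomials of the two diagonal blocks.
Then
\[
\K=\frac{(s-A_{22})\big(B_1\chi_2+A_{14}(s-A_{33})\big)}{\chi_1\chi_2}.
\]
A full $2\times2$ block with one prescribed diagonal entry can have any characteristic polynomial.
Every real quartic is a product of real quadratics, and every real cubic has a real root.
For fixed $\chi_2$, the second factor of the numerator ranges over a dense set of quadratics.
So a dense set of numerator and denominator pairs is attained, and Lemma~\ref{lem:generic} applies.

\subsection{No zero--one law for real weights}

Draw the coefficients of a numerator of degree $n-1$ and a denominator of degree $n$ as independent standard Gaussians.
Let $\Bcal$ and $\Ccal$ be full, and let $\Acal$ be block diagonal with $j$ blocks of size one and one full block.
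This support is generically realizing over $\C$.
Almost surely, it realizes the random controller over $\R$ exactly when the number $R_n$ of real poles is at least $j$.

Maslova \cite{maslova} proved that $(R_n-\mathbb{E}R_n)/\sqrt{\operatorname{Var}R_n}$ converges in distribution to a standard Gaussian.
With $j=\lceil\mathbb{E}R_n+x\sqrt{\operatorname{Var}R_n}\rceil$, the probability of real realizability therefore tends to the Gaussian tail probability at $x$.
Every number in $(0,1)$ arises as such a limit.

\section{Conclusions and future work}\label{sec:conclusions}

Whether a support realizes nearly all complex controllers of its order is decided by one randomized rank computation.
The universality theorem shows that this question is equivalent to Edmonds' problem and that its real counterpart is $\forall\exists\R$-complete.
The same construction settles the complexity of the modal problem and of both feasibility problems in \cite{du}.

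Our lower bounds are worst-case statements, and the supports we construct have polynomial but large size.
Useful graph criteria for real generic realization may still exist for special classes, such as reciprocally connected networks.
We have also not treated realizations with more states than the order of the controller.

\end{document}
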